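# Linear-Oracle Complexity of Higher-Order Projection-Free Non-convex Minimization over Known Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen et al. (2019) used Hessians to reduce the number of stochastic gradients in non-convex Frank-Wolfe methods, but their number of Linear-optimization Oracle (LO) calls remained $\mathcal O(1/\epsilon^2)$. We determine how far derivatives of any order can reduce this number in the classical convex-hull model. In this model the feasible set is known, computation and derivative queries are free, and every queried or returned point is a convex combination of the starting point and LO outputs.

Suppose that the gradient and the $p$-th derivative are Lipschitz, where $p\ge2$. On the simplex, the $\ell_1$ ball, the spectrahedron and the nuclear norm ball in high dimension, we show that the LO complexity is $\Theta(\epsilon^{-1-2/p})$. Thus $1/\epsilon^2$ is optimal for second-order methods, while third-order methods attain $1/\epsilon^{5/3}$. The lower bound holds for randomized algorithms. The upper bound holds on every known compact convex set, and it concerns the number of extreme points used, not running time. If every LO input must be a gradient, the complexity on the simplex remains $\Theta(1/\epsilon^2)$ for all $p$.

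## 1 Introduction

Let $\mathcal C$ be a compact convex set of Euclidean diameter $D$. We study the smooth non-convex problem

$$\min_{\mathbf x\in\mathcal C} f(\mathbf x)=\frac1n\sum_{i=1}^n f_i(\mathbf x), \tag{1}$$

and seek a point with small Frank-Wolfe gap,

$$V_{\mathcal C}(\mathbf x;f)=\max_{\mathbf u\in\mathcal C}\langle\nabla f(\mathbf x),\mathbf x-\mathbf u\rangle\le\epsilon D. \tag{2}$$

A projection-free method builds its iterates from extreme points of $\mathcal C$, called *atoms*. Each atom costs one call to the LO,

$$L_{\mathcal C}(\mathbf c)\in\operatorname*{argmin}_{\mathbf x\in\mathcal C}\langle\mathbf c,\mathbf x\rangle .$$

A call activates one variable on the simplex, and adds one rank-one matrix on the nuclear norm ball.

The Frank-Wolfe (FW) method reaches (2) with $\mathcal O(1/\epsilon^2)$ LO calls (Lacoste-Julien, 2016), as do its stochastic variants (Reddi et al., 2016). Shen et al. (2019) combined their Normalized Frank-Wolfe Update (NFWU) with curvature-aided gradient estimators, assuming Lipschitz Hessians. This reduced the sample cost and left the LO cost unchanged.

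They also gave an $\Omega(1/\epsilon^2)$ LO lower bound, but it does not cover the curvature-aided setting. The Hessian of their hard function has Lipschitz constant of order $1/\epsilon$. Changing the function would not help, because their feasible set is a Euclidean ball, where $\mathcal O(1/\epsilon^{3/2})$ LO calls suffice once the Hessian is Lipschitz (Remark 3.2). This leaves three questions:

(1) On the sets that motivate projection-free methods, can Hessians reduce the LO cost?

(2) Can derivatives of higher order do so?

(3) Can the usual FW variants benefit from the extra smoothness?

We answer them in the convex-hull model of Section 2. In this summary, the smoothness constants, the initial gap and $D$ are fixed, and the dimension may grow as $\epsilon\to0$.

**[C1]** If $\nabla f$ and $\nabla^pf$ are Lipschitz, with $p\ge2$, a deterministic $p$-th order algorithm reaches (2) with $\mathcal O(\epsilon^{-1-2/p})$ LO calls on any known $\mathcal C$ (Theorem 3.1). It relies on free internal computation with $\mathcal C$.

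**[C2]** On the simplex, the $\ell_1$ ball, the spectrahedron and the nuclear norm ball, every randomized algorithm needs $\Omega(\epsilon^{-1-2/p})$ LO calls, even with unlimited queries to derivatives of all orders (Theorem 4.1). For $p=2$, this shows that the LO cost of the curvature-aided methods of Shen et al. is optimal.

**[C3]** If every LO input is a gradient of $f$, as in away-step, pairwise and fully corrective FW, then $\Omega(1/\epsilon^2)$ calls are necessary on the simplex for every $p$ (Theorem 4.2).

Table 1: LO complexity in the convex-hull model. "Standard sets" are the four sets in [C2].

| Lipschitz derivatives | Feasible set | LO inputs | LO calls | From |
|---|---|---|---|---|
| $\nabla f$, with $f$ convex | simplex | arbitrary | $\Omega(\epsilon^{-1})$ | Jaggi (2013), Lan (2013) |
| $\nabla f,\nabla^2f$ | any | gradient estimates | $\mathcal O(\epsilon^{-2})$ | Shen et al. (2019) |
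| $\nabla f,\nabla^2f$ | standard sets | arbitrary | $\Theta(\epsilon^{-2})$ | this paper |
| $\nabla f,\nabla^pf$ | standard sets | arbitrary | $\Theta(\epsilon^{-1-2/p})$ | this paper |
| $\nabla f,\nabla^pf$ | simplex | gradients | $\Theta(\epsilon^{-2})$ | this paper |

## 2 Related Work and Preliminaries

### 2.1 Lower Bounds for the LO

The classical $\Omega(1/\epsilon)$ bound for convex problems is a sparsity argument: a few vertices cannot approximate the center of a large face of the simplex (Jaggi, 2013; Lan, 2013). We use the same kind of model, and this argument is one ingredient of our construction. Grimmer and Liu (2026) and Pokutta (2026) prove convex lower bounds over specially constructed strongly convex or smooth sets.

### 2.2 Non-convex Higher-Order Methods

Without constraints, $\Theta(\epsilon^{-1-1/p})$ queries of order $p$ are necessary and sufficient for a small gradient (Birgin et al., 2017; Carmon et al., 2020). Wu et al. (2026) settle the corresponding finite-sum problem. Sun and Bao (2026) determine the deterministic second-order query complexity on a cube of fixed dimension. Buzaglo and Kornowski (2026) give a stochastic-gradient lower bound for the FW gap. These results count queries to $f$, which are free in our model.

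The closest recent work is that of Hamaguchi et al. (2026), who measure stationarity by the distance from $-\nabla f$ to the normal cone. They prove that deterministic algorithms need $\Omega(\epsilon^{-2})$ projections onto an *unknown* set, even for a known quadratic. They also prove that deterministic first-order algorithms need $\Omega(\epsilon^{-2})$ gradients on a known polytope. Neither result bounds the LO cost of higher-order methods on a known set. In contrast to their projection bound, our exponent depends on $p$.

Our lower bound uses the zero-chain method of Carmon et al. (2020). Its use of many scales to fit a long, slow descent into a bounded set is in the spirit of Whitney (1935) and Kupka (1965). Our upper bound combines Taylor models with Maurey's sampling argument (Pisier, 1981) and the approachability step of Blackwell (1956).

### Assumptions and Notations

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the Frobenius norm of a matrix variable, and the induced operator norm of a derivative. Fix an integer $p\ge2$ and a starting point $\mathbf x^0\in\mathcal C$. The class $\mathcal F_p(\Delta,L,L_p)$ consists of the functions that are $C^p$ near $\mathcal C$ and satisfy the following conditions.

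**(Initial gap)** $f(\mathbf x^0)-\min_{\mathcal C}f\le\Delta$.

**(First-order smoothness)** $\nabla f$ is $L$-Lipschitz on $\mathcal C$.

**($p$-th order smoothness)** $\nabla^pf$ is $L_p$-Lipschitz on $\mathcal C$.

**The convex-hull model.** The algorithm knows the parameters, the set $\mathcal C$, and the map $L_{\mathcal C}$, which returns an extreme point under a fixed tie-breaking rule. A point is *available* if it lies in the convex hull of $\mathbf x^0$ and the outputs of the LO calls made so far. The algorithm may be randomized. It can

- call the LO with any input, at unit cost;
- query $f$ and its derivatives at any available point, for free.

Internal computation is free, and the output must be available. An LO call is therefore the price of using an atom in a query or in the output.

The model contains FW and its variants above, conditional gradient sliding (Lan and Zhou, 2016), and NFWU with each estimator of Shen et al. Since queries are free, $n$ plays no role. The upper bound can query all components, and the lower bounds can take $f_i=f$.

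**Standard sets.** Identify vectors with diagonal matrices. The standard sets are the positive multiples of

- the probability simplex;
- the unit $\ell_1$ ball;
- the spectrahedron $\{\mathbf X\succeq0:\operatorname{tr}\mathbf X=1\}$;
- the nuclear norm ball $\mathcal B=\{\mathbf X\in\mathbb R^{d\times d}:\|\mathbf X\|_*\le1\}$.

The starting point is the corresponding multiple of $\mathbf e_1\mathbf e_1^\top$. Each of the four unit sets contains the simplex, lies in $\mathcal B$, has rank-one extreme points, and has diameter $\sqrt2$ or $2$.

## 3 Frank-Wolfe Update with a Sparse Shadow

A Taylor model of order $p$ predicts the gradient to accuracy $\epsilon$ within a distance $r\asymp\epsilon^{1/p}$. It is therefore enough to query $f$ within distance $r$ of the iterate.

Algorithm 1 runs FW internally on an iterate $\mathbf x$ that need not be available. It also maintains an available *shadow* $\mathbf y$, which follows $\mathbf x$ with fewer and longer steps. The parameters are

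$$r=\frac13\Big(\frac{\epsilon}{8L_p}\Big)^{1/p},\quad K=\Big\lceil\frac{D^2}{r^2}\Big\rceil,\quad h=\Big\lceil\frac{2LD}{\epsilon K}\Big\rceil,\quad\gamma=\frac1{hK},\quad\theta=1-(1-\gamma)^h .$$

Note that $\gamma\le\epsilon/(2LD)$ and $\theta\le1/K$.

We store $\mathbf x$ as a convex combination of a list of points. Each entry is either $\mathbf x^0$ or an internally computed value $L_{\mathcal C}(\mathbf c)$. To *acquire* such a value is to call the LO with input $\mathbf c$.

Let $\mathbf x'$ be the average of $M$ entries drawn independently according to their weights. Then $\mathbb E\mathbf x'=\mathbf x$ and $\mathbb E\|\mathbf x'-\mathbf x\|^2\le D^2/M$. Hence some average of $M$ entries satisfies

$$\|\mathbf x'-\mathbf x\|^2\le D^2/M, \tag{3}$$

and, for any $\mathbf g$, some average of $M$ entries satisfies

$$\langle\mathbf g,\mathbf x'-\mathbf x\rangle+\tfrac L2\|\mathbf x'-\mathbf x\|^2\le LD^2/(2M). \tag{4}$$

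Both can be found by a finite search.

> **GE 1** Taylor gradient estimator
>
> 1. If $\|\mathbf x-\tilde{\mathbf x}\|>3r$, set $\tilde{\mathbf x}=\mathbf y$ and query $f$ there.
> 2. Return the gradient at $\mathbf x$ of the order-$p$ Taylor polynomial of $f$ centered at $\tilde{\mathbf x}$.

> **Algorithm 1** Shadow Frank-Wolfe
>
> Set $\mathbf x=\tilde{\mathbf x}=\mathbf x^0$ and query $f$ there. Repeat the following epoch.
>
> 1. Choose $\mathbf y$ by (3) with $M=K$, and acquire its entries.
> 2. Repeat the following block $4K$ times.
>    - (a) Set $\bar{\mathbf x}=\mathbf x$.
>    - (b) Repeat $h$ times: obtain $\mathbf g$ from GE 1 and compute $\mathbf v=L_{\mathcal C}(\mathbf g)$ internally. If $\langle\mathbf g,\mathbf x-\mathbf v\rangle\le7\epsilon D/8$, acquire the entries of $\mathbf x$ and **return** $\mathbf x$. Otherwise set $\mathbf x\leftarrow\mathbf x+\gamma(\mathbf v-\mathbf x)$.
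>    - (c) Call the LO for $\mathbf a=L_{\mathcal C}(\mathbf y-\bar{\mathbf x})$, and set $\mathbf y\leftarrow\mathbf y+\theta(\mathbf a-\mathbf y)$.
> 3. Obtain $\mathbf g$ from GE 1. Replace $\mathbf x$ by an average satisfying (4) with $M=hK$.

**Theorem 3.1.** *Let $\mathcal C$ be any compact convex set, let $f\in\mathcal F_p(\Delta,L,L_p)$, and suppose $\epsilon D\le\min\{\Delta,LD^2,L_pD^{p+1}\}$. In the convex-hull model, Algorithm 1 returns a point satisfying (2) after*

$$\mathcal O\Big(\frac{LD}{\epsilon}+\frac{\Delta D L_p^{2/p}}{\epsilon^{1+2/p}}\Big)\ \text{LO calls}\qquad\text{and}\qquad\mathcal O\Big(\frac{\Delta L_p^{1/p}}{\epsilon^{1+1/p}}\Big)\ \text{queries of order }p\text{ to }f.$$

*Proof of Theorem 3.1.* We first show that $\|\mathbf y-\mathbf x\|^2\le D^2/K\le r^2$ at the start and end of every block. Step 1 establishes this at the start of an epoch.

At the end of a block, $\mathbf x=(1-\theta)\bar{\mathbf x}+\theta\mathbf w$ for some $\mathbf w\in\mathcal C$. The choice of $\mathbf a$ gives $\langle\mathbf y-\bar{\mathbf x},\mathbf a-\mathbf w\rangle\le0$. The new shadow $\mathbf y^+$ therefore satisfies

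$$\|\mathbf y^+-\mathbf x\|^2=\|(1-\theta)(\mathbf y-\bar{\mathbf x})+\theta(\mathbf a-\mathbf w)\|^2\le(1-\theta)^2\frac{D^2}K+\theta^2D^2\le\frac{D^2}K,$$

where the last step uses $\theta\le1/K$.

Within a block, $\|\mathbf x-\bar{\mathbf x}\|\le\theta D\le r$. Thus $\|\mathbf x-\mathbf y\|\le2r$ whenever GE 1 is called, and the Taylor center it uses is within $3r$ of $\mathbf x$. It follows that

$$\|\mathbf g-\nabla f(\mathbf x)\|\le L_p(3r)^p/p!\le\epsilon/8 .$$

In particular, a returned point satisfies (2).

Each update in step 2(b) changes $f$ by at most

$$-\gamma\big(\tfrac78-\tfrac18\big)\epsilon D+\tfrac12L\gamma^2D^2\le-\tfrac12\gamma\epsilon D. \tag{5}$$

A complete epoch has $4/\gamma$ such updates, which together decrease $f$ by at least $2\epsilon D$. By (4), step 3 increases $f$ by at most $L\gamma D^2/2+\epsilon D/8\le3\epsilon D/8$. Every complete epoch thus gains at least $\epsilon D$, so at most $2\Delta/(\epsilon D)$ epochs are started.

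Steps 1 and 2(c) make at most $5K$ LO calls per epoch. The list of $\mathbf x$ never has more than $5hK\le10LD/\epsilon+5K$ entries, which bounds the cost of the final acquisition. Since $r\le D$, we have $K\le2D^2/r^2$, and the LO bound follows.

Immediately after a query, $\|\mathbf x-\tilde{\mathbf x}\|\le2r$. Hence $\mathbf x$ travels at least $r$ between consecutive queries. It travels at most $5D$ per epoch, so there are at most $1+10\Delta/(\epsilon r)$ queries. □

**Remark 3.1.** Algorithm 1 solves many linear problems internally, so Theorem 3.1 is not a running-time improvement. On the simplex, it bounds the number of variables that are ever nonzero in a query or in the output. On the nuclear norm ball, it bounds the total number of rank-one matrices from which these points are built. It also shows that no argument in the convex-hull model can give an $\Omega(1/\epsilon^2)$ bound when $p\ge3$.

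**Remark 3.2.** Every point of a Euclidean ball is a convex combination of two LO outputs. On a ball one can therefore run Algorithm 1 internally and pay only for the query points and the output. This takes $\mathcal O(\epsilon^{-1-1/p})$ LO calls.

## 4 Lower Bound of LO Complexity Among Higher-order Methods

Plain FW with step size $\epsilon/(2LD)$ uses $\mathcal O(L\Delta/\epsilon^2)$ LO calls, by (5). The better of plain FW and Algorithm 1 therefore uses $\mathcal O(N_p)$ calls, where

$$N_p=\frac{LD}{\epsilon}+\frac{\Delta}{\epsilon D}\,\min\Big\{\frac{LD}{\epsilon},\ D^2\Big(\frac{L_p}{\epsilon}\Big)^{2/p}\Big\}. \tag{6}$$

On the standard sets, this is optimal in every parameter over the following range.

**Theorem 4.1.** *For each $p\ge2$ there are constants $c_p,A_p>0$ with the following property. Suppose*

$$A_p\,\epsilon D\le\Delta\le\min\{LD^2,L_pD^{p+1}\}. \tag{7}$$

*Let $\mathcal C$ be a standard set of diameter $D$, whose dimension exceeds a suitable polynomial in $LD/\epsilon$. Then there is a distribution over $\mathcal F_p(\Delta,L,L_p)$ on which every randomized algorithm in the convex-hull model that makes at most $c_pN_p$ LO calls violates (2) with probability at least $0.99$.*

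*This remains true if the algorithm may query and output any point of $\mathcal C$ whose rows and columns lie in the span of the rows and columns of $\mathbf x^0$ and its LO outputs.*

The last statement covers methods that re-optimize over all the singular vectors they have collected.

For $p=2$, the second term of (6) is $\Delta\min\{L,L_2D\}/\epsilon^2$. Thus $\mathcal O(\epsilon^{-3/2})$ Hessian queries suffice, but $\Omega(\epsilon^{-2})$ atoms are necessary. For any fixed $\Delta,L,L_p,D$, the two theorems give $\Theta(\epsilon^{-1-2/p})$ as $\epsilon\to0$, since $\Delta$ can be decreased in the lower bound to meet (7).

Call an algorithm *gradient-driven* if each of its LO inputs is the gradient of $f$ at an available point. Such algorithms cannot attain the improvement for $p\ge3$.

**Theorem 4.2.** *Suppose that (7) holds and $L_pD^{p-1}\ge L$. Let $\mathcal C$ be a simplex as in Theorem 4.1. There is an $f\in\mathcal F_p(\Delta,L,L_p)$ on which every gradient-driven algorithm in the convex-hull model needs at least $c_pL\Delta/\epsilon^2$ LO calls to reach (2).*

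The hard function consists of $T\asymp1/\epsilon$ tasks that must be completed in order. Each task is to approach a point spread evenly over $k$ hidden atoms. The next direction becomes visible only within a distance of order $k^{-1/2}$ of that point, and getting so close requires $\Omega(k)$ new atoms. Switching on a slope $\epsilon$ over this distance requires a $(p+1)$-st derivative of size $\epsilon k^{p/2}$. This permits $k\asymp\epsilon^{-2/p}$.

The main difficulty is to fit all the tasks into one set. Each task needs a constant share of the total mass, so completed tasks must release their mass without creating a stationary point. We arrange this by placing the tasks at the leaves of a smooth binary search tree. At any point only one root-to-leaf path affects the function, and the mass needed along that path is a geometric series. The proofs are in the Appendix.

## Conclusion

In the convex-hull model, the LO complexity of non-convex minimization over the standard sets is $\Theta(\epsilon^{-1-2/p})$ when $\nabla f$ and $\nabla^pf$ are Lipschitz and the dimension is large. The LO cost of the curvature-aided methods of Shen et al. cannot be improved under their smoothness assumptions. On the simplex, an improvement requires both more smoothness and LO inputs other than gradients. We leave open the complexity for $p\ge3$ when LO inputs are arbitrary but only derivatives of order less than $p$ can be queried.

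## 5 Appendix

### 5.1 Proof of Theorem 4.1

Until the final rescaling, $\mathcal C$ is one of the four unit sets. The notation $\lesssim$ hides constants that depend only on $p$. We define a function on all $d\times d$ matrices and restrict it to diagonal matrices for the two vector sets.

#### The hard function

Let $T=2^m\ge2$, and let $k$ be a positive multiple of $4$. Put $\alpha=1/(2p)$ and

$$\ell_j=\frac{1-2^{-\alpha}}{20}\,2^{-\alpha(m-j)}\quad(1\le j\le m),\qquad s=\frac{\min\{\ell_1,k^{-1/2}\}}{512}.$$

Then

$$\sum_{j=1}^m5\ell_j\le\frac14,\qquad\ell_1^{-1}\lesssim T^\alpha,\qquad s^{-1}\lesssim T^\alpha+\sqrt k. \tag{8}$$

Fix pairwise disjoint sets $I_t,J_t\subset\{2,\dots,d\}$ for $1\le t<T$, each of size $d_0=\lceil200T^2k^2/s^2\rceil$. Independently and uniformly, draw an index $i_t\in I_t$ and a $k$-element subset $S_t\subset J_t$ for each $t$. Let $\mathbf P_t$ be the diagonal projector onto $S_t$, and define

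$$z_t=\mathbf X_{i_ti_t},\qquad\mathbf H_t=\frac{\mathbf P_t}{2k},\qquad\rho_t=4k\|\mathbf P_t\mathbf X\mathbf P_t-\mathbf H_t\|^2 .$$

With $J=\bigcup_tJ_t$, write $\mathbf X_J$ for $\mathbf X$ with all entries outside $J\times J$ set to zero.

Fix a nondecreasing $C^\infty$ function $\sigma$ with $\sigma=0$ on $(-\infty,0]$, $\sigma=1$ on $[1,\infty)$, and $\sigma'\le2$. Set

$$a_j(z)=1-\sigma(z/\ell_j-1),\qquad b_j(z)=\sigma(z/\ell_j-3),\qquad\chi(\rho)=1-\sigma(8\rho-1),$$

$$\phi(z)=\int_{-\infty}^z\big[1-\sigma(|y|/s-1)\big]dy,\qquad\omega_j(z)=\int_0^z\sigma(2|y|/s-1)\big[1-\sigma(y/\ell_j-4)\big]dy .$$

These functions are smooth and have the following properties.

- $a_j=1$ for $z\le\ell_j$, and $a_j=0$ for $z\ge2\ell_j$.
- $b_j=0$ for $z\le3\ell_j$, and $b_j=1$ for $z\ge4\ell_j$.
- $\chi=1$ for $\rho\le1/8$, $\chi=0$ for $\rho\ge1/4$, and $-16\le\chi'\le0$.
- $0\le\phi\le4s$ and $\phi'\ge0$. Also, $\phi'=1$ on $[-s,s]$ and $\phi'=0$ outside $[-2s,2s]$.
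- $0\le\omega_j'\le1$, with $\omega_j'=1$ on $(-\infty,-s]\cup[s,4\ell_j]$ and $\omega_j'=0$ on $[5\ell_j,\infty)$. Also, $\omega_j=0$ on $[-s/2,s/2]$.

Consider the binary tree of dyadic intervals of $\{1,\dots,T\}$. At the leaves, define $G_{\{T\}}=0$ and

$$G_{\{t\}}=2\operatorname{tr}(\mathbf P_t\mathbf X)+\chi(\rho_t)\,\phi(z_t)\qquad(t<T).$$

An interval $Q$ of length $2^j\ge2$ has a left half $Q^-$, a right half $Q^+$, and a *split* $v=\max Q^-$. Every $v<T$ is the split of exactly one interval. With $M_j=2^{j+2}-1$, define

$$G_Q=a_j(z_v)\,(G_{Q^-}-M_{j-1})+b_j(z_v)\,(G_{Q^+}+M_{j-1})+\omega_j(z_v).$$

Write $G=G_{\{1,\dots,T\}}$. The hard function is

$$F(\mathbf X)=2k\|\mathbf X_J\|^2-G(\mathbf X). \tag{9}$$

On $\mathcal B$ we have $|G_{\{t\}}|\le3=M_0$ and $|\omega_j(z_v)|\le1$. Since $a_j$ and $b_j$ have disjoint supports and $M_j=2M_{j-1}+1$, induction gives

$$|G_Q|\le M_j\quad\text{on }\mathcal B\text{ whenever }|Q|=2^j. \tag{10}$$

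The *path* of $\mathbf X$ starts at the root. At an interval of length $2^j$ with split $v$, it goes left if $z_v\le5\ell_j/2$ and right otherwise. Denote its intervals by $Q_m\supset\dots\supset Q_0=\{t\}$ and their splits by $v_m,\dots,v_1$. If $t>1$, the path goes right at split $t-1$. If $t<T$, it goes left at split $t$.

Let $(w_j,\tau_j)$ be $(a_j,-1)$ for a left turn and $(b_j,+1)$ for a right turn. Put $W_j=\prod_{i\ge j}w_i(z_{v_i})$ and $W_{m+1}=1$. The coefficient of each branch not taken vanishes near $\mathbf X$. Hence, in a neighborhood of $\mathbf X$,

$$G=\sum_{j=1}^m\tau_jM_{j-1}W_j+\sum_{j=1}^mW_{j+1}\,\omega_j(z_{v_j})+W_1G_{\{t\}}. \tag{11}$$

#### Properties of the hard function

For $t<T$, call $\mathbf X$ *$t$-blocked* if $\rho_t>1/4$ and $|z_v|<s/2$ for all $v\ge t$. The $t$-blocked matrices form an open set.

**Lemma 5.1.** *The function $F$ has the following properties.*

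1. *(initial gap) $F(\mathbf e_1\mathbf e_1^\top)-\min_{\mathcal B}F\le8T$.*
2. *(smoothness) On $\mathcal B$, $\|\nabla^2F\|\lesssim T+k$ and $\|\nabla^{p+1}F\|\lesssim T+k^{p/2}$.*
3. *(large FW gap) If $\mathbf X\in\mathcal C$ and $z_{T-1}\le s$, then $V_{\mathcal C}(\mathbf X;F)\ge1/16$.*
4. *(chain property) On the $t$-blocked matrices, $F$ equals a smooth function $F^{(t)}$ determined by $S_1,\dots,S_t$ and $i_1,\dots,i_{t-1}$.*

*Proof.* **Part 1.** The quadratic term in (9) is nonnegative and vanishes at $\mathbf e_1\mathbf e_1^\top$. By (10), $|G|\le4T$ on $\mathcal B$.

**Part 2.** There is a constant $A$, depending only on $p$, such that $|w_i^{(\nu)}|\le(A/\ell_i)^\nu$ for $0\le\nu\le p+1$. The Leibniz rule gives

$$\|\nabla^\nu W_j\|\le\Big(A\sum_{i\ge j}\ell_i^{-1}\Big)^\nu\lesssim\ell_j^{-\nu}.$$

Fix $2\le q\le p+1$, so that $\alpha q\le3/4$ and $\alpha(q-1)\le1/2$. We bound the $q$-th derivative of each part of (11).

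The first sum contributes at most a constant times

$$\sum_j2^j\ell_j^{-q}\lesssim T\sum_j2^{-(1-\alpha q)(m-j)}\lesssim T.$$

For the second sum, use $|\omega_j|\le1$ and $|\omega_j^{(\nu)}|\lesssim s^{1-\nu}$ for $\nu\ge1$. Group the Leibniz terms by the number $\nu$ of derivatives that fall on $\omega_j$.

- For $\nu=0$, the total is $\lesssim\sum_j\ell_j^{-q}\lesssim T$.
- For $1\le\nu<q$, the total is $\lesssim s^{1-\nu}\sum_j\ell_j^{-(q-\nu)}\lesssim s^{1-q}$.
- For $\nu=q$, the terms form a diagonal tensor in the distinct coordinates $z_{v_j}$. Since $q\ge2$, its norm is its largest entry in absolute value, which is $\lesssim s^{1-q}$.

The last part of (11) vanishes if $t=T$, so let $t<T$. The linear function $\operatorname{tr}(\mathbf P_t\mathbf X)$ is bounded by $1$ on $\mathcal B$ and has gradient norm $\sqrt k$. Its product with $W_1$ contributes

$$\lesssim\ell_1^{-q}+\sqrt k\,\ell_1^{-(q-1)}\lesssim T+\sqrt{kT}\lesssim T+k .$$

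Where $\rho_t\le1/4$, we have $\|\nabla\rho_t\|\le2\sqrt k$ and $\|\nabla^2\rho_t\|\le8k$. Since $\rho_t$ is quadratic, $\|\nabla^\nu(\chi\circ\rho_t)\|\lesssim k^{\nu/2}\le s^{-\nu}$ everywhere. Also $|\phi^{(\nu)}|\lesssim s^{1-\nu}$ for $\nu\ge0$. Thus $W_1\chi(\rho_t)\phi(z_t)$ contributes $\lesssim s^{1-q}$.

The quadratic term in (9) contributes at most $4k$. Altogether,

$$\|\nabla^qF\|\lesssim T+k+s^{1-q}. \tag{12}$$

By (8), $s^{1-q}\lesssim\sqrt T+k^{(q-1)/2}$. Taking $q=2$ and $q=p+1$ proves Part 2.

**Part 3.** Since $z_{T-1}\le s$, the path ends at a leaf $t<T$. The partial derivative $\partial G/\partial z_v$ is zero for splits off the path. On the path,

$$\frac{\partial G}{\partial z_{v_j}}=W_{j+1}\Big[w_j'(z_{v_j})\big(G_{Q_{j-1}}+\tau_jM_{j-1}\big)+\omega_j'(z_{v_j})\Big]+\mathbb 1\{v_j=t\}\,W_1\chi(\rho_t)\phi'(z_t). \tag{13}$$

Every term is nonnegative, by (10) and the signs $a_j'\le0\le b_j'$. Every term vanishes when $z_{v_j}\ge5\ell_j$. Let $g=\max_v\partial G/\partial z_v$, attained at $v^*$. Then (8) gives

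$$\sum_vz_v\,\frac{\partial G}{\partial z_v}\le\frac g4. \tag{14}$$

Write $W=W_1\in[0,1]$, and compare $\mathbf X$ with

$$\mathbf X'=\tfrac12\mathbf e_{i_{v^*}}\mathbf e_{i_{v^*}}^\top+W\mathbf H_t+\tfrac{1-W}2\mathbf e_1\mathbf e_1^\top .$$

This point lies in the simplex, and hence in $\mathcal C$. By (14), the coordinates $z_v$ contribute at least $g/2-g/4=g/4$ to $\langle\nabla F(\mathbf X),\mathbf X-\mathbf X'\rangle$.

The rest of $\nabla F(\mathbf X)$ is supported on $J\times J$. With $\mathbf Y=\mathbf P_t\mathbf X\mathbf P_t$, it equals

$$4k(\mathbf X_J-W\mathbf H_t)+8kW\phi(z_t)\,|\chi'(\rho_t)|\,(\mathbf Y-\mathbf H_t).$$

Since $\|\mathbf H_t\|^2=1/(4k)$,

$$\langle\mathbf Y-\mathbf H_t,\mathbf X_J-W\mathbf H_t\rangle=\|\mathbf Y-\mathbf H_t\|^2+(1-W)\langle\mathbf Y-\mathbf H_t,\mathbf H_t\rangle\ge-\frac{\|\mathbf H_t\|^2}4=-\frac1{16k}.$$

Using $\phi\,|\chi'|\le64s\le1/8$, we obtain

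$$V_{\mathcal C}(\mathbf X;F)\ge\frac g4+4k\|\mathbf X_J-W\mathbf H_t\|^2-\frac1{16}. \tag{15}$$

Call level $j$ *settled* if $|z_{v_j}|\le s$ or $z_{v_j}\ge4\ell_j$. At a settled level, $w_j(z_{v_j})=1$. There are three cases.

- Some level is unsettled. For the largest such $j$, we have $W_{j+1}=1$ and $\omega_j'(z_{v_j})=1$. Then (13) gives $g\ge1$.
- All levels are settled and $\rho_t\le1/8$. The path goes left at split $t$, so $|z_t|\le s$. Thus $W=\chi(\rho_t)=\phi'(z_t)=1$, and again $g\ge1$.
- All levels are settled and $\rho_t>1/8$. Then $W=1$ and $4k\|\mathbf X_J-\mathbf H_t\|^2\ge\rho_t>1/8$.

In each case, (15) gives $V_{\mathcal C}(\mathbf X;F)\ge1/16$.

**Part 4.** Define $F^{(t)}$ by making three changes to $F$: replace $z_v$ by $0$ for all $v\ge t$, delete the term $\chi\phi$ from leaf $t$, and replace all later leaves by $0$.

Let $\mathbf X$ be $t$-blocked. At every split $v\ge t$, the values of $(a_j,b_j,\omega_j)$ are $(1,0,0)$, as they are at $z_v=0$. The path never goes right at such a split, so it ends at a leaf $t'\le t$. If $t'<t$, that leaf is unchanged. If $t'=t$, the deleted term is zero because $\rho_t>1/4$. Hence $F(\mathbf X)=F^{(t)}(\mathbf X)$. □

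#### Counting LO calls

We will use the following case of the Eckart–Young theorem. If $\mathbf P$ is an orthogonal projector of rank $k$, then

$$\operatorname{rank}\mathbf Y\le k/2\quad\Longrightarrow\quad4k\|\mathbf Y-\mathbf P/(2k)\|^2\ge1/2. \tag{16}$$

**Lemma 5.2.** *Suppose an algorithm makes fewer than $(T-1)k/4$ LO calls. With probability at least $0.99$, its output $\mathbf X$ satisfies $V_{\mathcal C}(\mathbf X;F)\ge1/16$. This also holds under the relaxed rule in the last sentence of Theorem 4.1.*

*Proof.* Condition on the algorithm's random seed, and put $\kappa=k/4$. Let $\Pi_N$ be the orthogonal projector onto the span of $\mathbf e_1$ and the rows and columns of the first $N$ LO outputs. If fewer than $N$ calls are made, use all the outputs. After $N$ calls, every permitted point satisfies $\mathbf X=\Pi_N\mathbf X\Pi_N$ and has spectral norm at most $1$. Each call increases the rank of $\Pi_N$ by at most two, so this rank never exceeds $Tk$.

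Say that the algorithm is in *stage* $t$ when its number of calls satisfies $(t-1)\kappa\le N<t\kappa$. Only stages $t<T$ occur. Consider a simulated run in which all queries in stage $t$ are answered using $F^{(t)}$. Stop this run if it breaks a rule or exceeds the budget. From now on, the projectors refer to the simulated run.

The first $t\kappa$ LO inputs are chosen in stages at most $t$. Thus $\Pi_{t\kappa}$ is determined by $S_1,\dots,S_t$ and $i_1,\dots,i_{t-1}$, and is independent of $i_t$ and $S_{t+1}$. The projector $\Pi_0$ is deterministic. Define

$$Z=\sum_{t<T}\Big(\|\Pi_{t\kappa}\mathbf e_{i_t}\|^2+\|\Pi_{(t-1)\kappa}\mathbf P_t\|^2\Big).$$

Every orthogonal projector satisfies $\sum_i\|\Pi\mathbf e_i\|^2=\operatorname{rank}\Pi$. Therefore

$$\mathbb EZ\le T(1+k)\frac{Tk}{d_0}\le\frac{s^2}{100}.$$

By Markov's inequality, $Z<s^2$ with probability at least $0.99$. We show that, on this event, every permitted point $\mathbf X$ in stage $t$ is $t$-blocked.

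For $v\ge t$ we have $N<v\kappa$, so

$$|z_v|\le\|\Pi_N\mathbf e_{i_v}\|^2\le\|\Pi_{v\kappa}\mathbf e_{i_v}\|^2<s^2<s/2 .$$

Next, write

$$\mathbf P_t\mathbf X\mathbf P_t=\mathbf P_t\Pi_{(t-1)\kappa}\mathbf X\mathbf P_t+\mathbf P_t\big(\Pi_N-\Pi_{(t-1)\kappa}\big)\mathbf X\mathbf P_t .$$

The first term has Frobenius norm less than $s$. The second has rank at most $2\kappa=k/2$. By (16),

$$\sqrt{\rho_t}\ge\frac1{\sqrt2}-2\sqrt k\,s>\frac12 .$$

So $\mathbf X$ is $t$-blocked.

By Lemma 5.1(4), $F$ and $F^{(t)}$ agree in a neighborhood of every query in stage $t$. Induction over the operations shows that the true and simulated runs coincide. The output is $t$-blocked for some $t<T$, so Lemma 5.1(3) applies. □

#### Rescaling

Let the feasible set be $B$ times a unit standard set, so that $D/2\le B\le D$. Define

$$f(\mathbf X)=32\,\epsilon D\,F(\mathbf X/B).$$

A gap of at least $1/16$ for $F$ becomes a gap of at least $2\epsilon D$ for $f$. By Lemma 5.1, the initial gap of $f$ is at most $256\,\epsilon DT$, and on the feasible set

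$$\|\nabla^2f\|\lesssim\frac\epsilon D\,(T+k),\qquad\|\nabla^{p+1}f\|\lesssim\frac\epsilon{D^p}\,(T+k^{p/2}).$$

For a small $c\in(0,1)$ depending only on $p$, let $T$ be the largest power of two and $k$ the largest multiple of four such that

$$T\le\frac{c\,\Delta}{\epsilon D},\qquad k\le c\min\Big\{\frac{LD}\epsilon,\ \Big(\frac{L_pD^p}{\epsilon}\Big)^{2/p}\Big\}.$$

Condition (7) says that $A_p\le\Delta/(\epsilon D)\le\min\{LD/\epsilon,L_pD^p/\epsilon\}$. Taking $c$ small therefore ensures $f\in\mathcal F_p(\Delta,L,L_p)$. Taking $A_p$ large then ensures $T\ge2$ and $k\ge4$. Lemma 5.2 gives a lower bound proportional to $Tk$, which is the second term of (6) up to a constant. The required dimension, $1+2(T-1)d_0$, is polynomial in $LD/\epsilon$.

The first term of (6) comes from the classical sparsity argument. Fix a diagonal projector $\mathbf P$ of rank $k'$ with $\mathbf P\mathbf e_1=0$, and let

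$$F_0(\mathbf X)=2k'\|\mathbf P\mathbf X\mathbf P-\mathbf P/(2k')\|^2 .$$

This convex quadratic has Hessian norm $4k'$, initial value $1/2$, and minimum $0$ on each unit set. After at most $k'/4$ LO calls, every permitted point has $\operatorname{rank}(\mathbf P\mathbf X\mathbf P)\le k'/2$. Convexity and (16) then give $V_{\mathcal C}(\mathbf X;F_0)\ge F_0(\mathbf X)\ge1/4$. Under the same rescaling, $F_0$ belongs to $\mathcal F_p(\Delta,L,L_p)$ when $k'$ is a small constant multiple of $LD/\epsilon$.

Choosing the instance that corresponds to the larger term of (6) proves Theorem 4.1. □

### 5.2 Proof of Theorem 4.2

Use the function (9) on the simplex, with any fixed choice of $i_t$ and $S_t$. Make two changes: take $\chi\equiv1$ and $s=\ell_1$.

Part 1 of Lemma 5.1 is unchanged. The derivation of (12) used $s\le k^{-1/2}$ only to control derivatives of $\chi$, so (12) still holds. It now gives $\|\nabla^qF\|\lesssim T+k$ for $2\le q\le p+1$.

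In the proof of Part 3, the term containing $\chi'$ disappears, and the second case applies for every value of $\rho_t$. Consequently, $z_{T-1}=0$ implies $g\ge1$ and $V_{\mathcal C}(\mathbf X;F)\ge1/4$.

Call a coordinate *new* if it is not coordinate $1$ and the LO has not yet returned its vertex. Suppose that $i_{T-1}$ is new and the LO is called with $\nabla F(\mathbf X)$, where $\mathbf X$ is available. Let $t<T$ be the leaf on the path of $\mathbf X$. Since $g\ge1$, the LO returns a coordinate whose partial derivative is at most $-1$.

All new coordinates of $\mathbf X$ are zero. By (11) and (13), the partial derivative of $F$ in a new coordinate $i$ is

$$\begin{cases}-2W_1&\text{if }i\in S_t,\\-W_1&\text{if }i=i_t,\\0&\text{otherwise.}\end{cases}$$

Hence, if the LO returns a new coordinate $i_v$, then $v=t$ and $W_1>0$. In that case no coordinate of $S_t$ is new, since it would have a strictly smaller derivative. If $t>1$, the path also goes right at split $t-1$, so $i_{t-1}$ is not new.

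By induction, the LO returns all $(T-1)k$ coordinates of $S_1\cup\dots\cup S_{T-1}$ before it returns $i_{T-1}$. Until then, every available point has gap at least $1/4$.

Rescale as in Section 5.1. Since $L_pD^{p-1}\ge L$, both smoothness conditions hold when $T$ and $k$ are small constant multiples of $\Delta/(\epsilon D)$ and $LD/\epsilon$, respectively. Then $(T-1)k\ge c_pL\Delta/\epsilon^2$, after decreasing $c_p$ and increasing $A_p$ if necessary. □
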